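# Compressibility of positive semidefinite factorizations in the Hilbert–Schmidt norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stark and Harrow compress positive semidefinite factorizations with an error proportional to the traces of the factors. We determine what it costs to replace the traces by Hilbert–Schmidt norms. For small error $\varepsilon$ and failure probability $\delta\le e^{-1/\sqrt\varepsilon}$, the optimal output dimension $d$ of a data-independent scheme for inputs of arbitrary dimension satisfies $\ln d=\Theta(\varepsilon^{-1/2}+\ln\ln(1/\delta))$. The lower bound allows arbitrary nonlinear maps. For data-dependent compression, we construct a factorization with $\exp(O(\varepsilon^{-2}))$ factors that requires dimension $\exp(\Omega(\varepsilon^{-1/5}))$. We also give an application to the simulation of entanglement by quantum communication.

## I. Introduction

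A positive semidefinite (psd) factorization of a $J\times J$ table $\mathcal D$ consists of psd matrices $A_x,B_y$ on $\mathbb C^D$ with $\mathcal D_{xy}=\operatorname{tr}(A_xB_y)$. To compress it is to find psd matrices of a smaller dimension $d$ with nearly the same inner products. Write $\|\cdot\|_p$ for the Schatten norms. There are two natural scales for the error.

- *Trace norm.* Stark and Harrow [1, Theorem 2] achieve error $\varepsilon\|A_x\|_1\|B_y\|_1$ in dimension $O(\varepsilon^{-2}\ln(2JD))$.
- *Hilbert–Schmidt norm.* The Johnson–Lindenstrauss lemma [2] achieves error $\varepsilon\|A_x\|_2\|B_y\|_2$, which can be smaller by a factor of $D$. Its outputs, however, are vectors rather than psd matrices.

This discrepancy is pointed out in [1, Sec. III C], together with the question of whether a nonlinear map could remove the dependence on the norm. A scaling argument given there shows that the error must grow with the inputs, but does not decide which norm is needed. Bluhm and Stilck França [3] showed that positive *linear* maps need $d=\Omega(D)$ for the Hilbert–Schmidt guarantee; see [4] for quantum channels. Here we treat arbitrary maps.

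Let $\mathcal S_D$ be the set of psd matrices on $\mathbb C^D$ with $\|A\|_2\le1$. An *$(\varepsilon,\delta)$-compression scheme* is a random pair of measurable maps $\mathcal A,\mathcal B$ from $\mathcal S_D$ to the psd matrices on $\mathbb C^d$ such that
$$
\mathbb P\big[\,|\operatorname{tr}(\mathcal A(A)\mathcal B(B))-\operatorname{tr}(AB)|>\varepsilon\,\big]\le\delta\qquad\text{for all }A,B\in\mathcal S_D .
$$
Like the random projection of [1], the maps are drawn without looking at the data. They need not be linear, continuous, bounded or equal to each other. Let $d(\varepsilon,\delta)$ be the least $d$ for which a scheme exists for every $D$. Throughout, $c,C,\varepsilon_0$ denote positive universal constants.

*Main results.* The first two theorems determine $\ln d(\varepsilon,\delta)$ up to a constant factor when $\varepsilon$ and $\delta$ are small.

**Theorem 1.** *If $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le e^{-1/\sqrt\varepsilon}$, then*
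$$\ln d(\varepsilon,\delta)\ge c\big(\varepsilon^{-1/2}+\ln\ln(1/\delta)\big).$$

**Theorem 2.** *If $\varepsilon,\delta\in(0,1/2]$, then $d(\varepsilon,\delta)\le e^{C/\sqrt\varepsilon}\ln(1/\delta)$. In particular, every $J\times J$ table with factors in $\mathcal S_D$ is entrywise $\varepsilon$-close to a table with a psd factorization of dimension at most $e^{C/\sqrt\varepsilon}\ln(2J^2)$.*

The proofs are in Sections II and III. The scheme behind Theorem 2 regards its inputs as vectors, and uses their positivity only through $\operatorname{tr}(AB)\ge0$. By Theorem 1, exploiting the psd structure can improve $\ln d$ by at most a constant factor in this range of parameters.

Theorem 1 does not exclude a compression to dimension $\operatorname{poly}(1/\varepsilon,\ln J)$ that is tailored to a given table. The next theorem does, although with a smaller exponent.

**Theorem 3.** *For $0<\varepsilon\le\varepsilon_0$ there are explicit matrices $A_1,\dots,A_J,B_1,\dots,B_J\in\mathcal S_D$, with $\ln J\le C\varepsilon^{-2}$ and $\ln D\le C\varepsilon^{-1}$, that have the following property. If psd matrices $A'_x,B'_y$ on $\mathbb C^d$ satisfy $|\operatorname{tr}(A'_xB'_y)-\operatorname{tr}(A_xB_y)|\le\varepsilon$ for all $x,y$, then*
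$$d\ge\exp(c\,\varepsilon^{-1/5}).$$

We prove this in Section IV. For comparison, the identity matrix can be approximated in dimension $O(\sqrt{\ln J}/\varepsilon)$ [5]. Superpolynomial lower bounds on the psd-rank of explicit slack matrices go back to Lee, Raghavendra and Steurer [6], and exponential bounds were obtained recently [7, 8]. The tables in those works do not come with psd factors of bounded Hilbert–Schmidt norm. Ours do, so the proof must separate factorizations of small dimension from factorizations of small norm.

*Implications.* The Hilbert–Schmidt norm is the critical case among the Schatten norms. For each fixed $p<2$ the cost of compression is polynomial in $1/\varepsilon$, whereas for $p>2$ it is at least $\sqrt J$. Our method also shows that $\Omega(\varepsilon^{-1/2})$ qubits of two-way communication are needed to simulate binary measurements on maximally entangled states of arbitrary dimension to error $\varepsilon$. Both points are discussed in Section V.

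## II. Incompressibility

The hard inputs are $P/\sqrt n$ and $Q/\sqrt n$, where $P,Q$ are projectors of rank $n$ on $\mathbb C^N$ and $N=3n$. Put $X=(3P-I)/\sqrt2$ and $Y=(3Q-I)/\sqrt2$. Then
$$
\operatorname{tr}X=0,\qquad X^2=I+X/\sqrt2,\qquad \frac{\operatorname{tr}(PQ)}n=\frac{1+2\theta}3,\quad\text{where }\theta=\frac{\operatorname{tr}(XY)}N. \tag{1}
$$
The correlation $\theta$ ranges over $[-1/2,1]$, while Gaussian matrices can have any correlation in $[-1,1]$. We will transfer a low-dimensional scheme from projectors to Gaussian matrices. Its average output must then remain nonnegative below $\theta=-1/2$, where $(1+2\theta)/3$ changes sign.

### A. Polynomials on the Grassmannian

Give the rank-$n$ projectors the uniform probability measure. For a matrix-valued function write $\|f\|_{L^p}=(\mathbb E\|f\|_2^p)^{1/p}$.

Call an operator $K$ on $(\mathbb C^N)^{\otimes j}$ *harmonic* if it commutes with permutations of the factors and every contraction of one of its row indices with one of its column indices vanishes. Let $\mathcal H_j$ consist of the functions
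$$P\mapsto\operatorname{tr}\big(K(\sqrt N X)^{\otimes j}\big),\qquad K\text{ harmonic}.$$
Every tensor is the sum of a tensor with vanishing contractions and tensors containing a Kronecker delta. By (1), the latter give polynomials of lower degree. Hence $\mathcal P_m=\mathcal H_0+\dots+\mathcal H_m$ is the space of all polynomials of degree at most $m$ in the entries of $P$.

The irreducible representations of $U(N)$ in $\mathcal H_j$ have highest weights $(\lambda_1,\lambda_2,\dots,0,\dots,-\mu_2,-\mu_1)$, where $\lambda,\mu$ are partitions of $j$ whose lengths satisfy $\ell(\lambda)+\ell(\mu)\le N$ [9]. Thus $L^2$ is the orthogonal sum of the $\mathcal H_j$. We write $f_j$ for the component of $f$ in $\mathcal H_j$.

Let $\Delta\ge0$ be the Laplacian of $SU(N)$ for the Killing metric, acting on functions of $P$. Its eigenvalue on the representation above is
$$
\frac1{2N}\sum_i\big[\lambda_i(\lambda_i+N+1-2i)+\mu_i(\mu_i+N+1-2i)\big].
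$$
Since $\sum_i(2i-1)\lambda_i\le j\,\ell(\lambda)$, we have
$$\Delta\ge j/2\ \text{ on }\mathcal H_j,\qquad \Delta=1\ \text{ on }\mathcal H_1.\tag{2}$$
We use two standard facts about the Markov semigroup $e^{-t\Delta}$, both uniform in $N$.

- The Killing metric has Ricci curvature $1/4$, so $e^{-3\Delta}$ is a contraction from $L^2$ to $L^4$ [10].
- In the sector $|\arg z|<\pi/4$, the operators $e^{-z\Delta}$ form a holomorphic family of contractions on $L^4$ [11, Ch. III].

**Lemma 4.** *For all $t,\eta>0$ there is an $m$, independent of $N$, such that for every scalar function $f$ with $\|f\|_{L^4}\le1$, the function $e^{-t\Delta}f$ is within $L^4$-distance $\eta$ of $\mathcal P_m$.*

*Proof.* If $t\ge6$, the first fact and (2) show that the part of $e^{-t\Delta}f$ of degree greater than $m$ has $L^4$-norm at most $e^{-3m/2}$. It remains to show that the claim for $t$ and all $\eta$ implies the claim for $3t/4$. Expand around $5t/4$:
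$$
e^{-3t\Delta/4}=\sum_{i\ge0}e^{-t\Delta}R_i,\qquad R_i=\frac{(t/2)^i}{i!}\Delta^ie^{-t\Delta/4}.
$$
Cauchy's estimate on the disc of radius $3t/4$ around $5t/4$ bounds the $L^4$ operator norm of the $i$th term by $(2/3)^i$. We can therefore truncate the series at an index depending only on $\eta$. The disc of radius $t/8$ around $t/4$ gives $\|R_if\|_{L^4}\le4^i$. Now apply the claim for $t$ to each remaining term. ∎

### B. Comparison with Gaussian matrices

For $\theta\in[-1/2,1]$, a *$\theta$-pair* $(P,Q)$ is obtained by conjugating a fixed pair of correlation $\theta$ by a common Haar unitary. Let $G$ be a Gaussian Hermitian matrix with $\mathbb E\,G_{ab}G_{a'b'}=\delta_{ab'}\delta_{ba'}$. For $\theta\in[-1,1]$ put $G_\theta=\theta G+\sqrt{1-\theta^2}\,G'$, where $G'$ is an independent copy of $G$.

For $\phi=\sum_{j\le m}\operatorname{tr}(K_j(\sqrt NX)^{\otimes j})$ with harmonic $K_j$, define
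$$\hat\phi(G)=\sum_{j\le m}\operatorname{tr}(K_jG^{\otimes j}).$$
The next lemma is a leading-order Weingarten computation [12].

**Lemma 5.** *Fix $m$ and $r$. For large $N$, the map $\phi\mapsto\hat\phi$ is well defined on $\mathcal P_m$. Let $(P,Q)$ be a $\theta$-pair, and evaluate each of $\phi^1,\dots,\phi^r\in\mathcal P_m$ at either $P$ or $Q$. Evaluate $\hat\phi^l$ at $G$ or $G_\theta$ correspondingly. Then $\mathbb E\prod_l\phi^l$ and $\mathbb E\prod_l\hat\phi^l$ are both $O(\prod_l\|\phi^l\|_{L^2})$, and they differ by $O(N^{-1/2}\prod_l\|\phi^l\|_{L^2})$. The constants depend only on $m,r$.*

*Proof.* By multilinearity, let each $\phi^l$ come from one harmonic tensor $K^l$, and let $k$ be the sum of their orders. We need the expectation of $\Xi=\bigotimes_{a=1}^k\sqrt NX_a$, where $X_a\in\{X,Y\}$. By Schur–Weyl duality, it is the orthogonal projection of $\Xi$ onto the span of the permutation operators $V_\sigma$. We have
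$$N^{-k}\operatorname{tr}(V_\sigma^\dagger V_{\sigma'})=\delta_{\sigma\sigma'}+O(1/N).$$
The number $N^{-k}\operatorname{tr}(V_\sigma^\dagger\Xi)$ is $N^{-k/2}$ times a product of traces, one for each cycle of $\sigma$. It vanishes if $\sigma$ has a fixed point. It equals $\prod_{(ab)\in\sigma}\operatorname{tr}(X_aX_b)/N$ if $\sigma$ is a pairing, and is $O(N^{-1/2})$ otherwise. Thus $\mathbb E\,\Xi=\sum_\sigma\kappa_\sigma V_\sigma$, where each $\kappa_\sigma$ is within $O(N^{-1/2})$ of the coefficient that Wick's formula gives for $G,G_\theta$.

The quantity $\operatorname{tr}((K^1\otimes\dots\otimes K^r)V_\sigma)$ is a tensor network. It vanishes if some $K^l$ is contracted with itself. Otherwise, repeated use of Cauchy–Schwarz bounds it by $\prod_l\|K^l\|_2$. This proves the estimates with $\|K^l\|_2$ in place of $\|\phi^l\|_{L^2}$.

Finally, apply them to $\phi\in\mathcal H_j$ and $\bar\phi$, whose tensors are $K$ and $K^\dagger$. This gives $\|\phi\|_{L^2}^2=(j!+O(N^{-1/2}))\|K\|_2^2$. So $\phi$ determines $K$, and the two norms are comparable. ∎

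Let $\phi,\psi\in\mathcal P_m$ have bounded $L^2$-norms. In Wick's formula for $\mathbb E\,\hat\phi_j(G)\hat\psi_l(G_\theta)$, only pairings between the two factors contribute. They force $j=l$ and carry the factor $\theta^j$. Lemma 5, with both functions evaluated at $P$, therefore gives
$$
\mathbb E\,\hat\phi(G)\hat\psi(G_\theta)=\sum_j\theta^j\,\mathbb E\,\phi_j(P)\psi_j(P)+O(N^{-1/2})\qquad\text{for all }\theta\in[-1,1].\tag{3}
$$
The map $\phi\mapsto\hat\phi$ commutes with complex conjugation, and it is almost multiplicative:
$$
\mathbb E\,\big|\widehat{\phi\psi}-\hat\phi\,\hat\psi\big|^2=O(N^{-1/2}).\tag{4}
$$
Indeed, $\phi\psi\in\mathcal P_{2m}$ has bounded norm by Lemma 5. Expand the square and use the lemma to remove the hats from each term. The resulting expression is zero.

### C. Maps of bounded trace

**Lemma 6.** *Fix $d$, $L\ge1$ and a sufficiently small $\varepsilon>0$. Suppose that for every $n$ there is a random pair of maps $\mathcal A,\mathcal B$ from the rank-$n$ projectors on $\mathbb C^{3n}$ to psd $d\times d$ matrices of trace at most $L$, such that*
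$$\big|\mathbb E\operatorname{tr}(\mathcal A(P)\mathcal B(Q))-\mathbb E\operatorname{tr}(PQ)/n\big|\le\varepsilon$$
*whenever $(P,Q)$ is independent of the maps and its law is invariant under joint unitary conjugation. Then $\ln L\ge c/\sqrt\varepsilon$.*

*Proof.* The functions $A=e^{-\varepsilon\Delta}\mathcal A$ and $B=e^{-\varepsilon\Delta}\mathcal B$ are psd with trace at most $L$. They arise by letting $P$ and $Q$ diffuse independently for time $\varepsilon$. By (2), this multiplies the expected correlation by $e^{-2\varepsilon}$. For a $\theta$-pair, therefore,
$$\big|\mathbb E\operatorname{tr}(A(P)B(Q))-(1+2\theta)/3\big|\le3\varepsilon.\tag{5}$$
Define
$$F(\theta)=\sum_{j\ge0}c_j\theta^j,\qquad c_j=\mathbb E\operatorname{tr}(A_j(P)B_j(P)).$$
The coefficients are real, and $\sum_j|c_j|\le L^2$ by Cauchy–Schwarz. Below, $o(1)$ refers to $N\to\infty$ with $d,L,\varepsilon$ fixed. All estimates are uniform in $\theta$ and in the realization of the maps.

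*Accuracy on $[-1/2,1]$.* By (2), truncating $A$ or $B$ at degree $m$ changes it by at most $Le^{-\varepsilon m/2}$ in $L^2$. Apply Lemma 5 and (3) to the entries of the truncations. As $m$ is arbitrary,
$$\mathbb E\operatorname{tr}(A(P)B(Q))=F(\theta)+o(1).\tag{6}$$

*Positivity on $[-1,1]$.* Fix the maps, and let $P_t$ be the result of diffusing a uniform $P$ for time $t$. By Jensen's inequality and the Powers–Størmer inequality $\|\sqrt S-\sqrt{S'}\|_2^2\le\|S-S'\|_1$ [13],
$$
\|\sqrt A-e^{-t\Delta}\sqrt A\|_{L^2}^2\le\sqrt d\;\mathbb E\|A(P)-A(P_t)\|_2\le L\sqrt{dt/\varepsilon}.
$$
The last step uses
$$\mathbb E\|A(P)-A(P_t)\|_2^2=2\langle\mathcal A,e^{-2\varepsilon\Delta}(1-e^{-t\Delta})\mathcal A\rangle\le tL^2/\varepsilon.$$
Both $\sqrt A$ and $e^{-t\Delta}\sqrt A$ have pointwise Hilbert–Schmidt norm at most $\sqrt L$. So they are also close in $L^4$ when $t$ is small.

Now apply Lemma 4 entrywise. For every $\eta>0$ we obtain matrix polynomials $a,b$, with degrees and $L^4$-norms bounded independently of $N$, such that
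$$\|A-a^\dagger a\|_{L^2}\le\eta,\qquad\|B-b^\dagger b\|_{L^2}\le\eta.$$
For $|\theta|\le1$, replacing $A,B$ by these squares changes $F(\theta)$ by at most $\eta(2L+\eta)$. By (3) and (4), the new value is
$$
\mathbb E\operatorname{tr}\big(\hat a(G)^\dagger\hat a(G)\,\hat b(G_\theta)^\dagger\hat b(G_\theta)\big)+o(1)\ge-o(1).
$$
Since $\eta$ is arbitrary, $F\ge-o(1)$ on $[-1,1]$.

*Extrapolation.* Using (5) and (6), fix $N$ so large that $|F(\theta)-(1+2\theta)/3|\le4\varepsilon$ on $[-1/2,0]$ and $F\ge-\varepsilon$ on $[-1,1]$. Let $m\ge2$ be the least integer with $L^2(3/4)^m\le\varepsilon$. The polynomial
$$g(\theta)=\sum_{j\le m}c_j\theta^j-(1+2\theta)/3$$
satisfies $|g|\le5\varepsilon$ on $[-1/2,0]$. Put $\theta_*=-1/2-1/m^2\ge-3/4$. The extremal property of the Chebyshev polynomial $T_m$ gives
$$|g(\theta_*)|\le5\varepsilon\,T_m(1+4/m^2)\le5e^{\sqrt8}\varepsilon\le85\varepsilon.$$
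Hence $-\varepsilon\le F(\theta_*)\le-2/(3m^2)+86\varepsilon$, and $m\ge c/\sqrt\varepsilon$. The claim follows because $m=O(\ln(L/\varepsilon))$. ∎

### D. Proof of Theorem 1

*Proof.* Take a scheme of dimension $d$, and abbreviate $\mathcal A(P/\sqrt n)$ to $\mathcal A(P)$, and likewise for $\mathcal B$. Set $r=\lceil2d/\varepsilon\rceil$. If $r\delta>\varepsilon$, then $d\ge\varepsilon^2/(3\delta)\ge e^{c/\sqrt\varepsilon}$. Suppose instead that $r\delta\le\varepsilon$.

We bound the outputs by a leverage-score argument of the kind used in [14]. Add independent uniform projectors $Q_1,\dots,Q_r$ to the randomness of the scheme, and put $S=\sum_l\mathcal B(Q_l)$. Call $P$ *good* if $\operatorname{tr}(\mathcal A(P)S)\le2r$, and call $Q$ *good* if $\mathcal B(Q)\le S$.

A uniform $P$ is bad with probability at most $r\delta\le\varepsilon$. For a uniform $Q=Q_{r+1}$, put $S'=S+\mathcal B(Q)$ and take inverses on the support. The $r+1$ numbers $\operatorname{tr}(\mathcal B(Q_l)S'^{-1})$ are exchangeable and sum to at most $d$. So the last one exceeds $1/2$ with probability at most $2d/(r+1)\le\varepsilon$. If it does not, then $\mathcal B(Q)\le S'/2$, which means that $Q$ is good.

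Replace the outputs by $S^{1/2}\mathcal A(P)S^{1/2}$ and $S^{-1/2}\mathcal B(Q)S^{-1/2}$ on good inputs, and by zero on bad inputs. All traces are now at most $2r$. On good pairs the inner product is unchanged and is at most $2r$. For an invariant random pair, the mean absolute error is therefore at most $\varepsilon+2\varepsilon+2r\delta\le5\varepsilon$. Lemma 6 gives $\ln(2r)\ge c/\sqrt\varepsilon$. In both cases, $\ln d\ge c/\sqrt\varepsilon$.

For the second term, apply the scheme to $J=\lfloor(2\delta)^{-1/2}\rfloor$ mutually orthogonal rank-one projectors. Some realization is accurate on all $J^2$ pairs. The rows of the resulting table lie in a real space of dimension at most $d^2$. In the maximum norm they have length at most $5/4$ and mutual distance at least $1/2$. Comparing volumes gives $J\le6^{d^2}$, so $\ln d\ge c\ln\ln(1/\delta)$. ∎

## III. Compression of positive semidefinite factorizations

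### A. The compression scheme

We approximate $\operatorname{tr}(AB)$ by the squared modulus of a polynomial in $\operatorname{tr}(AB)$, and then apply the random projection of [1]. Squares of polynomials were used for approximate psd factorizations in [15]. Evaluating a polynomial by means of tensor powers is Krivine's device [16].

Let $m$ be the least even integer with $m\ge\sqrt{2/\varepsilon}$, and put
$$q(t)=t+\tfrac\varepsilon4\big(1+T_m(1-2t)\big).$$
On $[0,1]$ we have $0\le q(t)-t\le\varepsilon/2$. For $t>1$ we have $q(t)>0$, since $m$ is even. For $t<0$, convexity gives $T_m(1-2t)\ge1+2m^2|t|$, so again $q(t)\ge0$. Consequently $q=|w|^2$ on $\mathbb R$ for a complex polynomial $w(t)=\sum_jw_jt^j$ of degree $m/2$.

As $|w|\le\sqrt2$ on $[0,1]$, Bernstein's growth lemma gives $|w|\le\sqrt2\,7^{m/2}$ on the unit circle. Hence $1\le\Lambda:=\sum_j|w_j|\le e^{C/\sqrt\varepsilon}$. Regard matrices as vectors and, omitting vanishing coefficients, set
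$$
u(A)=\bigoplus_j\sqrt{|w_j|}\,A^{\otimes j},\qquad v(B)=\bigoplus_j\frac{w_j}{\sqrt{|w_j|}}\,B^{\otimes j}.
$$
Let $\Pi$ have $d$ rows and independent complex Gaussian entries of variance $1/d$. The scheme is
$$\mathcal A(A)=\Pi|u(A)\rangle\langle u(A)|\Pi^\dagger,\qquad\mathcal B(B)=\Pi|v(B)\rangle\langle v(B)|\Pi^\dagger .$$

### B. Compression errors

*Proof of Theorem 2.* We have $\langle u|v\rangle=w(\operatorname{tr}(AB))$ and $\|u\|^2,\|v\|^2\le\Lambda$. For $\gamma\in(0,1)$, the Johnson–Lindenstrauss tail bound and polarization give
$$|\langle u|\Pi^\dagger\Pi|v\rangle-\langle u|v\rangle|\le\gamma\Lambda$$
except with probability $8e^{-c\gamma^2d}$. Choose $\gamma=\varepsilon/(8\Lambda)$ and $d=\lceil C\gamma^{-2}\ln(1/\delta)\rceil$. With probability at least $1-\delta$, the output $|\langle u|\Pi^\dagger\Pi|v\rangle|^2$ is then within $\varepsilon/2$ of $q(\operatorname{tr}(AB))$, and so within $\varepsilon$ of $\operatorname{tr}(AB)$. For a finite table, take $\delta=1/(2J^2)$ and use the union bound. ∎

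## IV. Incompressibility of a finite factorization

### A. The factorization

Let $s$ be the least even integer with $s\ge1/\varepsilon$. Put $z_i=1$ for $i\le s/2$ and $z_i=-1$ for the other $i\in[s]$. Choose a prime $\ell\in[2^{7s},2^{7s+1}]$ and let $\Gamma=SL_2(\mathbb F_\ell)$, with regular representation $R$. For $g,h\in\Gamma^s$ define isometries from $\mathbb C^\Gamma$ to $\mathbb C^s\otimes\mathbb C^\Gamma$ by
$$U_g=\frac1{\sqrt s}\sum_i|i\rangle\otimes R(g_i),\qquad U'_h=\frac1{\sqrt s}\sum_iz_i|i\rangle\otimes R(h_i).$$
The matrices $A_g=U_gU_g^\dagger/\sqrt{|\Gamma|}$ and $B_h=U'_hU_h'^\dagger/\sqrt{|\Gamma|}$ have unit Hilbert–Schmidt norm, and
$$\operatorname{tr}(A_gB_h)=\frac1{s^2}\sum_{i,j}z_iz_j\,\mathbf 1[g_i^{-1}h_i=g_j^{-1}h_j].\tag{7}$$
The sizes $J=|\Gamma|^s$ and $D=s|\Gamma|$ are as claimed in Theorem 3. The same table arises from the quantum model with states $U_gU_g^\dagger/|\Gamma|$ and measurement operators $U'_hU_h'^\dagger$.

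Every nontrivial irreducible representation of $\Gamma$ has dimension at least $\kappa=(\ell-1)/2$. The convolution inequality for such groups [17, 18] states that mean-zero scalar functions on $\Gamma$ satisfy
$$
\Big(\mathbb E_{x,y}\big\|\mathbb E_t\,\phi(xt)^\dagger\psi(yt)\big\|_2^2\Big)^{1/2}\le\kappa^{-1/2}\|\phi\|_{L^2}\|\psi\|_{L^2}.\tag{8}
$$
It extends to rectangular matrix-valued functions: apply it to each entry, with the triangle and Cauchy–Schwarz inequalities for the sum over rows.

### B. Square roots of low degree

A function on $\Gamma^s$ has an orthogonal decomposition $f=\sum_{\sigma\subseteq[s]}f_\sigma$, where $f_\sigma$ depends only on the coordinates in $\sigma$ and has mean zero in each of them. The *degree* of $f$ is the largest $|\sigma|$ with $f_\sigma\ne0$.

Approximating a psd-valued function by a low-degree square is the approach of [6], and versions for smoothed functions appear in [7, 8]. We need a degree bound that is independent of $s$ and $|\Gamma|$. It follows from the next inequality.

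**Lemma 7.** *For a bounded random psd matrix $a$, the variance $V=\mathbb E a^2-(\mathbb Ea)^2$ satisfies $\|V\|_2^2\le\frac14\mathbb E\|a^2\|_2^2$.*

*Proof.* Put $M=\mathbb Ea^2$, $x=\operatorname{tr}M^2$, $y=\operatorname{tr}(M(\mathbb Ea)^2)$ and $z=\mathbb E\operatorname{tr}a^4$. We may assume $x>0$. Since $0\le V\le M$, we have $\|V\|_2^2\le\operatorname{tr}(VM)=x-y$. Expand in eigenbases of $M$ and $a$ and apply Hölder's inequality, followed by Cauchy–Schwarz:
$$x=\mathbb E\operatorname{tr}(Ma^2)\le\big(\operatorname{tr}(M^{3/2}\,\mathbb Ea)\big)^{2/3}z^{1/3}\le(xyz)^{1/3}.$$
Thus $x-y\le x-x^2/z\le z/4$. ∎

**Lemma 8.** *Let $\mathcal A$ map $\Gamma^s$ to psd $d\times d$ matrices of trace at most $d$, and let $k\ge1$. Let $\mathcal N$ be the averaging operator that independently keeps each coordinate with probability $\rho=1/(k+1)$ and resamples it otherwise. Then there is a rectangular matrix-valued function $a$ of degree at most $k$ with*
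$$\mathbb E\|a\|_2^2\le d,\qquad\mathbb E\|\mathcal N\mathcal A-a^\dagger a\|_1\le3kd^2\,2^{-k/2}.$$

*Proof.* Assign each index independently and uniformly to one of $k+1$ sets $W,S_1,\dots,S_k$. Write $\mathbb E_S$ for the average over the coordinates in $S$. Starting from $V_0=\mathcal A$, define
$$m_r=\mathbb E_{S_r}\sqrt{V_{r-1}},\qquad V_r=\mathbb E_{S_r}V_{r-1}-m_r^2\ge0 .$$
Then
$$\mathbb E_{W^c}\mathcal A=\sum_{r=1}^k\mathbb E_{W^c}m_r^2+\mathbb E_{W^c}V_k,\tag{9}$$
and the average of the left side over assignments is $\mathcal N\mathcal A$. We have $\mathbb E\operatorname{tr}V_r\le d$ for every $r$, and $\sum_r\mathbb E\operatorname{tr}m_r^2\le d$. Lemma 7 gives $\|V_r\|_{L^2}\le\frac12\|V_{r-1}\|_{L^2}$, so $\mathbb E\operatorname{tr}V_k\le d^{3/2}2^{-k}$.

Obtain $m'_r$ from $m_r$ by deleting the components with $|\sigma\cap W|>k$. Condition on $S_1,\dots,S_{r-1}$, which determine $V_{r-1}$, and on $S_r\cup W$. A component $\sigma$ of $\sqrt{V_{r-1}}$ appears in $m_r-m'_r$ only if $\sigma\cap(S_r\cup W)$ has more than $k$ elements and all of them fall in $W$. This has probability at most $2^{-k}$. Averaging also over assignments, we get
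$$\mathbb E\|m_r-m'_r\|_2^2\le2^{-k}d,\qquad\text{and hence}\qquad\mathbb E\|m_r^2-m_r'^2\|_1\le2d\,2^{-k/2}.$$

For each assignment, each $r$ and each value of the coordinates outside $W$, regard $m'_r$ as a function of the coordinates in $W$. It has degree at most $k$. Let $a$ be the vertical stack of these functions, each weighted by the square root of the probability of its assignment and outside values. Both bounds now follow from (9). ∎

### C. Proof of Theorem 3

*Proof.* Let $\mathcal A(g),\mathcal B(h)$ be psd $d\times d$ matrices that reproduce (7) to error $\varepsilon$. We may assume $d\le2^s$, since otherwise there is nothing to prove.

*Normalization.* We first rescale the factors, in the spirit of [19]. Restrict to the support of $\sum_g\mathcal A(g)$, and let $S$ maximize the determinant on the convex hull of the $\mathcal A(g)$. Optimality gives $\operatorname{tr}(S^{-1}\mathcal A(g))\le d$, and accuracy gives $\operatorname{tr}(S\mathcal B(h))\le2$. After conjugating by $S^{-1/2}$ and $S^{1/2}$ respectively, we have $\operatorname{tr}\mathcal A\le d$ and $\operatorname{tr}\mathcal B\le2$.

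Apply Lemma 8 with $k=\lceil C\ln(d/\varepsilon)\rceil$, so that its error is at most $\varepsilon/2$. Put $b=\sqrt{\mathcal B}$.

*Test distributions.* Given a partition $\pi$ of $[s]$, draw $h$ uniformly and draw an independent uniform label $t_B\in\Gamma$ for each block $B$. Set $g_i=h_it_B$ for $i\in B$. Then $g$ is also uniform. Write $\mathbb E_\pi$ for this expectation, and define $F(\pi)=\mathbb E_\pi\|a(g)b(h)\|_2^2$. By (7),
$$
\Big|F(\pi)-\frac1s-\frac{\rho^2}{s^2}\sum_{\substack{i\ne j\\ \text{in one block}}}z_iz_j\Big|\le3\varepsilon.\tag{10}
$$
The three errors come from Lemma 8, from the compression, and from accidental equalities of labels, which have probability $1/|\Gamma|\le\varepsilon$. In particular, $F(\pi_0)\le4\varepsilon$ for the partition $\pi_0$ into singletons.

*Use of the small dimension.* Call $\sigma$ *split* if it meets each block of $\pi$ at most once, and put $a^\pi=\sum_{\sigma\text{ split}}a_\sigma$. We claim that
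$$\mathbb E_\pi\|a^\pi b\|_2^2\le5\varepsilon.\tag{11}$$
The left side is the sum of $\mathbb E_\pi\operatorname{tr}(a_\sigma^\dagger a_{\sigma'}\mathcal B)$ over split $\sigma,\sigma'$.

If $\sigma\cup\sigma'$ is split, the corresponding coordinates of $g$ are uniform and independent of $h$. The term then equals $\delta_{\sigma\sigma'}\operatorname{tr}(\mathbb E[a_\sigma^\dagger a_\sigma]\,\mathbb E\mathcal B)\ge0$. These terms sum to at most $F(\pi_0)$.

Otherwise, some block $B$ meets $\sigma$ in $\{i\}$ and $\sigma'$ in $\{j\}$, with $i\ne j$. With the coordinates of $g$ outside $B$ fixed, $a_\sigma$ and $a_{\sigma'}$ are mean-zero functions of $h_it_B$ and $h_jt_B$. The pair $(h_i,h_j)$ is uniform and independent of those coordinates. Average over $t_B$ first, use $\|\mathcal B(h)\|_2\le2$, and apply (8). The term has modulus at most $2\kappa^{-1/2}\|a_\sigma\|_{L^2}\|a_{\sigma'}\|_{L^2}$. By Cauchy–Schwarz, all such terms together contribute at most $2\kappa^{-1/2}2^sd\le\varepsilon$. This proves (11).

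Now define $\Phi(\pi)=\mathbb E_\pi\|(a-a^\pi)b\|_2^2$. Then
$$\Phi\ge0,\qquad\Phi(\pi_0)=0,\qquad\tfrac12F-5\varepsilon\le\Phi\le2F+10\varepsilon.\tag{12}$$
Since $a$ has degree at most $k$, the function $\Phi$ is a sum of terms that each depend only on the restriction of $\pi$ to at most $2k$ indices.

*Two random partitions.* The last step follows the polynomial method for collision problems [20, 21]. Colour the indices independently and uniformly with $q$ colours. Let $\pi_1$ group them by colour, and let $\pi_2$ group them by both colour and sign $z_i$.

A given partition of $r$ indices into $j$ colour classes has probability $q(q-1)\cdots(q-j+1)/q^r$. Hence $\mathbb E\,\Phi(\pi_\nu)=\varphi_\nu(1/q)$ for all $q\ge1$, where $\varphi_1,\varphi_2$ are polynomials of degree at most $2k$. The sum in (10) has mean $-s/q$ for $\pi_1$ and $(s^2/2-s)/q$ for $\pi_2$. So (12) gives
$$
0\le\varphi_1(1/q)\le18\varepsilon,\qquad\frac{\rho^2}{8q}-7\varepsilon\le\varphi_2(1/q)\le\frac{\rho^2}q+18\varepsilon.\tag{13}
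$$

Let $\pi_{ij}$ have $\{i,j\}$ as its only block that is not a singleton. Letting $q\to\infty$ and using (12), we find $\varphi_1(0)=\varphi_2(0)=0$ and
$$
\varphi_2'(0)=\sum_{i<j,\ z_i=z_j}\Phi(\pi_{ij})\le\sum_{i<j}\Phi(\pi_{ij})=\varphi_1'(0).\tag{14}
$$

By the interpolation theorem of [22, Sec. 3], a real polynomial $\psi$ of degree at most $2k$ satisfies $|\psi|\le C\sup_{q\in\mathbb N}|\psi(1/q)|$ on $[0,c_1/k]$, for a universal $c_1>0$. Markov's inequality for derivatives then gives a universal $C_1$ with
$$|\psi'|\le C_1k^3\sup_{q\in\mathbb N}|\psi(1/q)|\qquad\text{on }[0,c_1/k].\tag{15}$$
Take the polynomial $\psi(u)=\varphi_2(u)/u$, and put $H=\sup_q\psi(1/q)$. Applying (15) to $\varphi_1$ and using (14) shows that $\psi(0)\le18C_1k^3\varepsilon$.

Choose an integer $q_0=O(k^3)$ with $q_0\ge32C_1k^3$ and $q_0\ge k/c_1$. By (15) and (13), respectively,
$$
\psi(1/q)\le\psi(0)+H/32\quad(q\ge q_0),\qquad\psi(1/q)\le\rho^2+18\varepsilon q_0\quad(q\le q_0).
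$$
It follows that $H\le\rho^2+Ck^3\varepsilon$. At $q=q_0$, the lower bound in (13) now yields
$$\rho^2/8-7\varepsilon q_0\le\psi(1/q_0)\le\rho^2/32+Ck^3\varepsilon.$$
As $\rho=1/(k+1)$, we obtain $k^5\ge c/\varepsilon$. Since $k=O(\ln(d/\varepsilon))$, this proves $\ln d\ge c\,\varepsilon^{-1/5}$. ∎

## V. Implications

### A. Other Schatten norms

Suppose the permitted error is $\varepsilon\|A_x\|_p\|B_y\|_p$, and normalize these norms to one.

For $1\le p<2$, keep the $r$ largest eigenvalues of each factor. The discarded part has Hilbert–Schmidt norm at most $r^{1/2-1/p}$, and the remaining part has trace at most $r$. So [1, Theorem 2] gives dimension $(2/\varepsilon)^{O(1/(2-p))}\ln(2JD)$. Theorem 3 shows that no polynomial bound survives at $p=2$.

For $p>2$, the substitution $A\mapsto A\otimes I_r/\sqrt r$ preserves inner products and sends $\|A\|_p$ to zero as $r\to\infty$. A compression would then approximate the $J\times J$ identity arbitrarily well, which forces $d^2\ge J$.

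### B. Simulating entanglement by communication

The correlator of two binary measurements on an entangled state can be simulated with two classical bits [23]. Exact classical simulation of the full statistics, including the marginals, is impossible with finite communication already in local dimension four [24]. In any fixed dimension, finitely many qubits suffice, since the parties can distribute the state. Lemma 6 limits quantum communication when the dimension is unrestricted.

**Corollary 9.** *Let $0<\varepsilon\le\varepsilon_0$. Suppose that in every local dimension, Alice and Bob can reproduce to additive error $\varepsilon$ the joint outcome probabilities of all binary projective measurements on the maximally entangled state. Suppose they use shared randomness, no prior entanglement, and at most $m$ qubits of two-way communication. Then $m\ge c/\sqrt\varepsilon$.*

*Proof.* Give them the projectors $P$ and $Q^T$. Both should output 1 with probability $\operatorname{tr}(PQ)/(3n)$. For fixed shared randomness, the Yao–Kremer decomposition [25] writes the purified final state as
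$$\sum_{i\in[2^m]}|\alpha_i(P)\rangle|\beta_i(Q)\rangle,\qquad\|\alpha_i\|,\|\beta_i\|\le1.$$
If $E,E'$ are the projectors for output 1, the joint probability is $\operatorname{tr}(\mathcal A\mathcal B)$, where $\mathcal A_{ij}=\langle\alpha_i|E|\alpha_j\rangle$ and $\mathcal B_{ji}=\langle\beta_i|E'|\beta_j\rangle$. These matrices are psd with trace at most $2^m$. Apply Lemma 6 to $\mathcal A$ and $3\mathcal B$, with error $3\varepsilon$. ∎

## VI. Conclusion

Nonlinear maps can compress psd factorizations at the Hilbert–Schmidt scale, to a dimension logarithmic in the size of the table. The price of keeping the outputs psd is an exponential dependence on the accuracy. For data-independent schemes with small failure probability, this dependence is $\exp(\Theta(\varepsilon^{-1/2}))$.

For compression tailored to a table with $\ln J=O(\varepsilon^{-2})$, we have placed the worst-case dimension between $\exp(c\,\varepsilon^{-1/5})$ and $\exp(C\varepsilon^{-1/2})$. The exact exponent in that setting remains open.
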